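# Every Graph Has a Bounded Coarsening: Regularity Lemmas for Graph Neural Networks without Density Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a graph neural network can be run on a small coarsened graph in place of a large one. Known guarantees require the graph to be dense, the degrees to be bounded, or the signals to stay at low frequencies. We show that none of these assumptions is needed. Every weighted graph with finitely many node labels has a partition, with a number of parts independent of the graph, such that every Lipschitz message passing network of depth $L$, run on the quotient, reproduces its node outputs up to root mean square error $\gamma$. The optimal number of parts $K$ satisfies $\log\log K=\Theta(L+\log(1/\gamma))$. At any fixed depth $L\ge3$ it satisfies $\log K=\gamma^{-2+o(1)}$, the exponent of the weak regularity lemma for dense graphs. If nodes may be split among coarse nodes, then sampling can also be made to commute with the Laplacian up to $\epsilon$ in operator norm, with no band limit. The optimal size for this property satisfies $\log\log K=\Theta(1/\epsilon)$, and partitions of bounded size cannot achieve it.

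## 1 Introduction

The parameters of a graph neural network do not depend on the graph on which it runs. This suggests a way to handle a very large graph: merge its nodes, train on the resulting small graph, and use the trained network on the original. The procedure is justified if the network computes nearly the same outputs on both graphs. The parameters are unknown before training, so one coarse graph must work for all of them.

We ask whether every graph has such a coarsening, of a size that does not depend on the graph, and how small that size can be. For dense graphs the first question is answered by regularity lemmas. We answer both questions for arbitrary weighted graphs, including sparse graphs with unbounded degrees.

### 1.1 Coarsening with guarantees

Loukas [1] introduced restricted spectral approximation, which measures how well a coarsening preserves a chosen subspace of signals. Joly and Keriven [2] derived guarantees for message passing and for training from this notion. Their training guarantee assumes that the activation function preserves the chosen subspace, so that it creates no high frequencies. These bounds depend on the quality of a given coarsening, and do not assert that a good one of bounded size exists.

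Color refinement gives a coarsening that is exact for all networks of a given depth [3]. Its size is bounded in terms of the maximum degree, and in general it may give no compression at all.

### 1.2 Regularity lemmas

The weak regularity lemma of Frieze and Kannan [4] approximates a dense graph to accuracy $\gamma$ by a block model with $\exp(O(\gamma^{-2}))$ blocks, and this bound is tight [5]. Levie [6] extended the lemma to graph-signals and proved that message passing networks are Lipschitz in the corresponding distance. In this theory the adjacency matrix is divided by the number of nodes, so all sparse graphs are close to the empty graph. Grohe [7, Section 3.3] points out the same limitation for graph similarity in general.

There are several extensions to sparse graphs. In [8], operators are approximated by finite graphs under regularity assumptions. In [9], sparse graphs are approximated in a reweighted cut norm, and new architectures are built on the approximant. One can also round the iterated neighborhood distributions of [10, 11]. This works for any graph, but each layer adds one exponential to the resulting size bound. We know of no earlier bound of the right order for arbitrary graphs.

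### 1.3 Transferability

Levie, Huang, Bucci, Bronstein and Kutyniok [12] compare graphs of different sizes through a pair of sampling and interpolation operators. They bound the error of a filter by two quantities: the failure of sampling to commute with the Laplacian, and the error of sampling followed by interpolation. Their analysis takes place in spaces of band-limited signals. Activation functions do not preserve these spaces, so further hypotheses are needed for networks, such as preservation of spectral decay. The underlying space that the graph discretizes is assumed to be given.

### 1.4 Our contribution

#### 1.4.1 Constructing the underlying space

We take the approach of [12] and construct the underlying space from the graph itself. Its points are **transcripts**, the possible results of exploring the labels around a node by random neighbor sampling. There are boundedly many transcripts of each level.

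The error of estimating a signal from a transcript of level $m$ plays the role of the signal's energy above frequency $m$. Contractive activation functions do not increase this error, and the graph shift changes its decay in $m$ only by a constant factor. The analogue of preservation of spectral decay therefore holds on every graph.

Several ingredients are borrowed. Neighbor sampling is the idea of GraphSAGE [13]. The telescoping estimate in Proposition 8 follows multilevel Monte Carlo methods for nested expectations [14, 15], which estimate one fixed quantity. Averaging nested approximate projections to obtain an almost commuting operator comes from quasicentral approximate units [16]. Approximate intertwining by Markov operators appears in graph wavelets [17] and in the tree distance of dense graphs [18]. The proof of Theorem 17 uses the entropy method for random regular graphs [19].

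#### 1.4.2 Overview of the results

**A regularity lemma for networks.** Theorem 9 gives one partition that works for all message passing networks of a given depth and Lipschitz constant, whatever their width. Training on the quotient is then nearly optimal on the original graph (Corollary 10).

**A regularity lemma for the Laplacian.** Theorem 12 gives a bounded coarsening whose sampling operator commutes with the Laplacian up to $\epsilon$ on all signals. Theorem 13 turns this into a guarantee for spectral ConvNets, whose filters may have unbounded receptive fields.

**Optimality.** Theorem 15 gives lower bounds that match the order of $\log\log K$ in both lemmas. Theorem 17 shows that the second lemma is false for partitions.

**Main message.** *The size of a graph needed to simulate all networks of a given depth is bounded independently of the size, the degrees and the spectrum of the original graph.*

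Appendix A contains the proofs. Logarithms are natural.

## 2 Theoretical framework of coarsening

### 2.1 Graph-signals

**Definition 1.** A **graph-signal** $G=(V,\pi,w,\ell)$ consists of a finite set $V$, a positive probability vector $\pi$ on $V$, symmetric weights $w(x,y)\ge0$ with $\sum_y w(x,y)\le\pi(x)$, and **labels** $\ell:V\to\{1,\dots,q\}$. Its **shift operator** is
$$Th(x)=\frac1{\pi(x)}\sum_y w(x,y)h(y).$$

The operator $T$ is a self-adjoint contraction of $L^2(\pi)$, and $I-T$ is the Laplacian. Signals may take values in any Euclidean space, with $\|h\|^2=\sum_x\pi(x)|h(x)|^2$. Operators act on each coordinate, which does not change their norm.

**Example 2.** Mean aggregation on any weighted graph is obtained by taking $\pi$ proportional to the degrees. Sum aggregation on a graph of maximum degree $d$ corresponds to uniform $\pi$, with $T$ equal to the adjacency matrix divided by $d$. Dividing by $|V|$ instead gives the graphon normalization.

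### 2.2 Sampling and interpolation

**Definition 3.** A **coarsening** of $G$ is a graph-signal $\tilde G=(\tilde V,\tilde\pi,\tilde w,\tilde\ell)$ together with a random pair $(X,\tilde X)$ such that $X\sim\pi$, $\tilde X\sim\tilde\pi$ and $\ell(X)=\tilde\ell(\tilde X)$. Its **size** is $|\tilde V|$. **Interpolation** and **sampling** are the mutually adjoint contractions
$$R\tilde h(x)=\mathbb E[\tilde h(\tilde X)\mid X=x],\qquad R^*h(a)=\mathbb E[h(X)\mid\tilde X=a].$$
The **Laplacian error** is $\|TR-R\tilde T\|=\|R^*T-\tilde TR^*\|$. For signals $h$ on $G$ and $\tilde h$ on $\tilde G$, set
$$\operatorname{err}(h,\tilde h)=\big(\mathbb E|h(X)-\tilde h(\tilde X)|^2\big)^{1/2}.$$

Sampling and interpolation commute with multiplication by any function of the label. In particular, $RR^*$ fixes all functions of the label, so the consistency error of [12] vanishes on the inputs.

A partition of $V$ that refines the label classes defines a coarsening, its **quotient**. Here $\tilde X$ is the part containing $X$, and masses and weights are summed over parts. For a quotient, $\tilde T=R^*TR$, the operator $P=RR^*$ averages over parts, and $\operatorname{err}(h,\tilde h)=\|h-R\tilde h\|$.

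### 2.3 Networks

**Definition 4.** For $\Lambda\ge1$, the class $\mathcal N(L,\Lambda)$ consists of the **message passing networks**
$$h^0(x)=\varphi_0(\ell(x)),\qquad h^t(x)=\varphi_t\big(\ell(x),h^{t-1}(x),Th^{t-1}(x)\big),\quad t=1,\dots,L.$$
We require that $|\varphi_0|\le1$, that $|\varphi_t(i,0,0)|\le1$, and that each $\varphi_t(i,\cdot,\cdot)$ is $\Lambda$-Lipschitz in Euclidean norms. The widths are arbitrary. The **network error** of a coarsening is the supremum of $\operatorname{err}(h^L,\tilde h^L)$ over the class, where $\tilde h^L$ is the output of the same network on $\tilde G$.

Inserting identity layers shows that the classes increase with $L$. A polynomial filter of degree $r$ can be implemented with $r$ layers. For other filters we use the next definition.

**Definition 5.** A matrix-valued filter $g$ on $[-1,1]$ is **$D$-regular** if $g(\lambda)=\sum_k c_ke^{i\omega_k\lambda}$, with real $\omega_k$, $\sum_k\|c_k\|<\infty$ and $\sum_k|\omega_k|\|c_k\|\le D$. A **nonexpansive spectral ConvNet** is given by
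$$h^0=\varphi_0\circ\ell,\qquad h^t(x)=\rho_t\big(\ell(x),[g_t(T)h^{t-1}](x)\big).$$
Here the $g_t$ are real $D$-regular filters with $\sup_\lambda\|g_t(\lambda)\|\le1$, and each $\rho_t(i,\cdot)$ is 1-Lipschitz and fixes $0$.

Every smooth filter is $D$-regular for some $D$, as one sees from the Fourier series of a smooth periodic extension. This covers heat kernels and rational filters without poles in $[-1,1]$.

## 3 The space of transcripts

### 3.1 Construction

**Definition 6.** Fix an integer $N\ge2$. The **transcript** $\xi_j(x)$ is a random object defined recursively.

- $\xi_0(x)=\ell(x)$.
- To generate $\zeta_j(x)$, move to a node $y$ with probability $w(x,y)/\pi(x)$ and output a fresh copy of $\xi_j(y)$. With the remaining probability, output a symbol $\bot$.
- $\xi_{j+1}(x)$ is a list of $N$ copies of $\xi_j(x)$ and $N$ copies of $\zeta_j(x)$, all independent.

Let $X\sim\pi$, write $\xi_j=\xi_j(X)$, and let $\Omega_j$ be the set of its possible values, equipped with its law. We identify $\xi_j$ with the first copy inside $\xi_{j+1}$. Thus $\xi_{j+1}$ determines $\xi_j$ and $\ell(X)$. Since $|\Omega_{j+1}|+1\le(|\Omega_j|+1)^{2N}$, we have
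$$|\Omega_j|\le(q+1)^{(2N)^j}.\tag{1}$$

Define $Q_j:L^2(\Omega_j)\to L^2(\pi)$ by $Q_j\psi(x)=\mathbb E\,\psi(\xi_j(x))$, so that $Q_j^*h=\mathbb E[h(X)\mid\xi_j]$. Put $S_j=Q_jQ_j^*$. Then $0\preceq S_j\preceq I$, and
$$e_j(h)^2:=\langle h,(I-S_j)h\rangle=\min_\psi\mathbb E|h(X)-\psi(\xi_j)|^2.\tag{2}$$
So $e_j$ is a seminorm, with $\|(I-S_j)h\|\le e_j(h)\le\|h\|$. We also set $S_{-1}=0$ and $e_{-1}(h)=\|h\|$.

**Lemma 7.** For $0\le j\le m$ and $\psi\in L^2(\Omega_j)$,
$$e_m(Q_j\psi)\le N^{-\frac{m-j}2}\|\psi\|,\qquad e_m(TQ_j\psi)\le N^{-\frac{m-j}2}\|\psi\|,\qquad e_m(T^2Q_j\psi)\le N^{-\frac{m-j-1}2}\|\psi\|.$$

### 3.2 Networks preserve decay

For an integer $\theta\ge2$, take $N=4\theta^2$ and define
$$\|h\|_\theta=\sup_{m\ge-1}\theta^{m+1}e_m(h).$$

**Proposition 8.** On every graph-signal, $\|Th\|_\theta\le2\theta\|h\|_\theta$. The features of every network in $\mathcal N(L,\Lambda)$ satisfy $\|h^t\|_\theta\le(4\Lambda\theta)^t$.

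## 4 Transferability to bounded coarsenings

### 4.1 Message passing networks

**Theorem 9.** Let $L\ge1$, $\Lambda\ge1$ and $0<\gamma\le1$, and put $u=\log\big((4\Lambda)^L/\gamma\big)$. Every graph-signal has a partition into $K$ parts, with
$$\log K\le3\,e^{2u+15\sqrt{Lu}}\log(q+1),$$
whose quotient has network error at most $\gamma$ on $\mathcal N(L,\Lambda)$.

The partition groups nodes according to one random transcript each, and leaves a bounded number of exceptional nodes as singletons.

Training targets and a training mask can be included in the labels. Consider a loss $J(h)=\sum_x\pi(x)\,\mathrm{loss}(\ell(x),h(x))$ that is 1-Lipschitz in $h(x)$, and let $\tilde J$ be the same loss on the quotient.

**Corollary 10.** In any subfamily of $\mathcal N(L,\Lambda)$, a minimizer of $\tilde J$ is within $2\gamma$ of the infimum of $J$.

*Proof.* The labels of $X$ and $\tilde X$ agree, so $|J(h^L)-\tilde J(\tilde h^L)|\le\operatorname{err}(h^L,\tilde h^L)\le\gamma$ for every network in the class. ∎

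**Remark 11.** If the input $h^0$ is an arbitrary signal with values in the unit ball of $\mathbb R^d$, round it to a $\gamma(2\Lambda)^{-L}$-net. Each layer amplifies a perturbation by at most $2\Lambda$. Theorem 9 therefore applies with error $2\gamma$ and $\log q\le d\log(3(2\Lambda)^L/\gamma)$.

### 4.2 The Laplacian

Theorem 9 concerns the signals that a network generates from the labels. The next result concerns all signals, and has no depth parameter.

**Theorem 12.** For every $\epsilon>0$, every graph-signal has a coarsening with Laplacian error at most $\epsilon$, of size $K$ satisfying
$$\log K\le8^{\lceil15/\epsilon\rceil}\log(q+1).$$

### 4.3 Spectral ConvNets

The following version of the transferability inequality needs no band limit and no compatibility assumption between sampling and the activation function.

**Theorem 13.** Consider any coarsening with Laplacian error at most $\epsilon$. Every $D$-regular filter satisfies
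$$\|R^*g(T)-g(\tilde T)R^*\|\le D\epsilon.$$
Every nonexpansive spectral ConvNet of depth $L$ satisfies
$$\operatorname{err}(h^L,\tilde h^L)\le\sqrt{6LD\epsilon}\,\|h^0\|.$$

Combining the last two theorems gives a single coarse graph for all such ConvNets.

**Corollary 14.** Every graph-signal has a coarsening with $\log K\le8^{\lceil90LD/\gamma^2\rceil}\log(q+1)$ on which all nonexpansive spectral ConvNets of depth $L$ with $D$-regular filters have error at most $\gamma\|h^0\|$.

## 5 Optimality

### 5.1 The size of the coarsening

The following lower bounds hold for all coarsenings in the sense of Definition 3.

**Theorem 15.**

1. For every $r\ge1$ there is a simple graph of maximum degree 3, with five labels, that has the following property. If a coarsening of size $K$ has Laplacian error at most $1/(36r)$, or network error at most $1/3$ on $\mathcal N(3r,3)$, then $\log K\ge2^{r-2}$.
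2. For every $m\ge1$ there is a graph-signal with four labels that has the following property. If a coarsening of size $K$ has network error at most $(2^{21}m^42^m)^{-1/2}$ on $\mathcal N(3,1)$, then $\log K\ge2^{m-2}$.

Let $K_{\rm net}(L,\gamma)$ and $K_{\rm Lap}(\epsilon)$ be the smallest sizes that suffice for all graph-signals to achieve network error $\gamma$ and Laplacian error $\epsilon$, respectively. Theorems 9, 12 and 15 determine their growth.

**Corollary 16.** Fix $q\ge5$ and $\Lambda\ge3$, and let $L\ge3$ and $\gamma\le1/3$. As $L+\log(1/\gamma)\to\infty$ and $\epsilon\to0$,
$$\log\log K_{\rm net}=\Theta\big(L+\log(1/\gamma)\big),\qquad\log\log K_{\rm Lap}=\Theta(1/\epsilon).$$
For fixed $L$, we have $\log K_{\rm net}=\gamma^{-2+o(1)}$ as $\gamma\to0$.

*Proof.* In Theorem 9 we have $L\le u$, so the exponent is at most $17u$. For fixed $L$ it equals $(2+o(1))\log(1/\gamma)$. Theorem 15 gives $\log K_{\rm net}\ge2^{\lfloor L/3\rfloor-2}$. For small $\gamma$ it also gives $\log K_{\rm net}\ge c\,\gamma^{-2}\log^{-4}(1/\gamma)$, with an absolute constant $c>0$. Finally, Theorem 12 is matched by $\log K_{\rm Lap}\ge2^{\lfloor1/(36\epsilon)\rfloor-2}$. ∎

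### 5.2 Partitions do not give a small Laplacian error

**Theorem 17.** For all large $v$ there is a 4-regular multigraph on $v$ nodes, with mean aggregation, that has the following property. Take any partition into at most $\frac12\sqrt{v/\log v}$ parts, each containing at most $2^{-20}v$ nodes, and let $R$ be its piecewise constant interpolation. Then $\|TR-R\tilde T\|>1/16$ for every operator $\tilde T$ on the parts.

If this graph is given $2^{20}$ equally frequent labels, no partition of bounded size has a small Laplacian error. Splitting nodes is therefore necessary in Theorem 12, although it is not needed in Theorem 9.

## 6 Conclusion

Every graph can be replaced, for all networks of a given depth and Lipschitz constant, by a graph of bounded size. The exponent in the accuracy is the same as for dense graphs. The dependence on depth is doubly exponential, already for graphs of degree 3. The hypothesis that a graph discretizes a simpler space, in the sense of small Laplacian and consistency errors, can always be met by a finite space.

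These are worst-case results, and the sizes are too large to prescribe a practical algorithm. The constants in the $\Theta$-estimates are not matched. Errors are averaged over nodes, and max aggregation is not covered. It would be useful to identify graph families on which transcripts have far fewer typical values than (1) allows.

## Appendix A Proofs

### A.1 Proof of Lemma 7

Set $\psi(\bot)=0$. Then $\mathbb E\,\psi(\zeta_j(x))=TQ_j\psi(x)$. By the symmetry of $w$,
$$\mathbb E|\psi(\zeta_j(X))|^2=\sum_{x,y}w(x,y)\,\mathbb E|\psi(\xi_j(y))|^2\le\|\psi\|^2.\tag{3}$$

For $m=j$ all three claims are trivial, so let $m>j$. The transcript $\xi_m(x)$ contains $N^{m-j}$ independent copies of $\zeta_j(x)$. Let $\hat\psi(\xi_m)$ be the average of $\psi$ over these copies. Given $X$, it is an unbiased estimate of $TQ_j\psi(X)$, so (3) gives
$$\mathbb E|\hat\psi(\xi_m)-TQ_j\psi(X)|^2\le N^{-(m-j)}\|\psi\|^2.\tag{4}$$
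By (2), this proves the second claim. The first follows in the same way from the $N^{m-j}$ independent copies of $\xi_j(x)$.

Taking $m=j+1$ shows that $TQ_j\psi=Q_{j+1}\hat\psi$, where $\|\hat\psi\|\le\|\psi\|$ by (3) and convexity. The third claim is the second one applied to $\hat\psi$. ∎

### A.2 Proof of Proposition 8

Let $M_j=\mathbb E[h(X)\mid\xi_j]$ and $M_{-1}=0$. The difference $\psi_j=M_j-M_{j-1}$ is a function of $\xi_j$, and it equals $\mathbb E[h(X)-M_{j-1}\mid\xi_j]$. Hence $\|\psi_j\|\le e_{j-1}(h)$. Also $Q_j\psi_j=(S_j-S_{j-1})h$. For every $m\ge0$ we obtain
$$h=\sum_{j=0}^{m-1}Q_j\psi_j+r_m,\qquad\|\psi_j\|\le\theta^{-j}\|h\|_\theta,\qquad\|r_m\|\le\theta^{-m}\|h\|_\theta,\tag{5}$$
where $r_m=(I-S_{m-1})h$. Since $N^{1/2}=2\theta$, Lemma 7 gives
$$e_m(Th)\le\sum_{j=0}^m(2\theta)^{-(m-j)}\theta^{-j}\|h\|_\theta\le2\theta^{-m}\|h\|_\theta.$$
Together with $\|Th\|\le\|h\|$, this proves the first claim.

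For $m\ge0$, the label is a function of $\xi_m$. Apply $\varphi_t$ to the label and to the optimal estimates of $h^{t-1}$ and $Th^{t-1}$. By (2),
$$e_m(h^t)\le\Lambda\big(e_m(h^{t-1})+e_m(Th^{t-1})\big).$$
For $m=-1$ the same inequality holds with $1$ added on the right. Therefore
$$\|h^t\|_\theta\le1+\Lambda(1+2\theta)\|h^{t-1}\|_\theta.$$
Since $e_m(h^0)=0$ for $m\ge0$, we have $\|h^0\|_\theta\le1$. The second claim follows by induction. ∎

### A.3 Proof of Theorem 9

We use the matrix Chernoff bound [20] in the following form. Let $Y_x$ be independent positive semidefinite matrices of dimension at most $\kappa$, with $\|Y_x\|\le\tau$ and $\sum_x\mathbb EY_x\preceq I$. Then
$$\mathbb P\Big(\Big\|\sum_xY_x\Big\|\ge s\Big)\le\kappa\,e^{(e-1-s)/\tau}.\tag{6}$$

Fix integers $\theta\ge2$ and $n\ge1$. Let $N=4\theta^2$, $\kappa=(q+1)^{(2N)^n}$ and $\tau=1/\log\kappa$. Note that $\kappa>2n$.

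**Step 1: the partition.** Independently for each node $x$, draw $c(x)$ with the law of $\xi_n(x)$. For $0\le j<n$, define the random vector $z_{x,j}\in L^2(\Omega_j)$ by requiring, for all scalar $\psi$,
$$\langle z_{x,j},\psi\rangle=\sqrt{\pi(x)N^{n-j}}\,\big(\hat\psi(c(x))-TQ_j\psi(x)\big).$$
Here $\hat\psi$ is the average used in (4), with $m=n$. That inequality says that
$$\sum_x\mathbb E\,z_{x,j}z_{x,j}^*\preceq I.$$
Taking traces and using (1) gives $\sum_x\mathbb E\|z_{x,j}\|^2\le\kappa$.

Let $B$ be the set of nodes $x$ with $\|z_{x,j}\|^2>\tau$ for some $j<n$. Then $\mathbb E|B|\le n\kappa\log\kappa$, so $|B|\le2n\kappa\log\kappa$ with probability at least $1/2$.

For each $j$, apply (6) with $s=4$ to $Y_x=z_{x,j}z_{x,j}^*\mathbf 1[\|z_{x,j}\|^2\le\tau]$. The failure probability is at most $\kappa e^{-2/\tau}=1/\kappa$. Since $n/\kappa<1/2$, there is an outcome for which
$$|B|\le2n\kappa\log\kappa,\qquad\sum_{x\notin B}z_{x,j}z_{x,j}^*\preceq4I\quad\text{for all }j<n.$$

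Partition $V$ into the singletons of $B$ and the level sets of $c$ on $V\setminus B$. This partition refines the labels, and has at most $\kappa+2n\kappa\log\kappa\le\kappa^3$ parts. Let $P$ be the operator that averages over parts. The function equal to $TQ_j\psi$ on $B$ and to $\hat\psi\circ c$ elsewhere is constant on parts. Hence
$$\|(I-P)TQ_j\|\le2N^{-(n-j)/2},\qquad0\le j<n.\tag{7}$$

**Step 2: the error.** By (5) with $m=n$, and by (7), every signal satisfies
$$\|(I-P)Th\|\le\Big(\sum_{j<n}2(2\theta)^{-(n-j)}\theta^{-j}+\theta^{-n}\Big)\|h\|_\theta\le3\theta^{-n}\|h\|_\theta.$$

Take any network in $\mathcal N(L,\Lambda)$, and let $E_t=\|h^t-R\tilde h^t\|$, so that $E_0=0$. Piecewise constant interpolation commutes with the pointwise maps $\varphi_t$. Moreover,
$$Th-R\tilde T\tilde h=(I-P)Th+PT(h-R\tilde h).$$
With Proposition 8, these facts give
$$E_t\le2\Lambda E_{t-1}+3\Lambda\theta^{-n}(4\Lambda\theta)^{t-1}.$$
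Since $5\le4\theta$, induction yields $E_L\le(4\Lambda\theta)^L\theta^{-n}$.

**Step 3: the parameters.** We have $u>L$. Choose
$$\theta=\big\lceil e^{\sqrt{u/L}}\big\rceil,\qquad n=L+\lceil u/\log\theta\rceil.$$
Then $E_L\le\gamma$, and $\sqrt{u/L}\le\log\theta\le2\sqrt{u/L}$. Consequently,
$$n\log(2N)\le\Big(2L+\frac u{\log\theta}\Big)(2\log\theta+\log8)\le2u+15\sqrt{Lu}.$$
The size bound follows from $\log K\le3(2N)^n\log(q+1)$. ∎

### A.4 Proof of Theorem 12

We use the Cotlar–Stein lemma [21, Chapter VII]: if $\|C_i^*C_j\|$ and $\|C_iC_j^*\|$ are at most $a(i-j)^2$ for all $i,j$, then $\|\sum_jC_j\|\le\sum_{k\in\mathbb Z}a(k)$.

Take $N=4$ and $n=\lceil15/\epsilon\rceil$. The coarse graph has node set $\Omega_n$, with the law of $\xi_n$ as $\tilde\pi$ and the label determined by the transcript. Its weights are
$$\tilde w(a,b)=\sum_{x,y}w(x,y)\,\mathbb P(\xi_n(x)=a)\,\mathbb P(\xi_n(y)=b).$$
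This is a graph-signal, its shift operator is $\tilde T=Q_n^*TQ_n$, and (1) bounds its size.

Define
$$S=\frac1n\sum_{j=0}^{n-1}S_j,\qquad R=SQ_n.$$
Each $S_j$, and also $Q_n$, has a nonnegative kernel that joins only equal labels. These operators and their adjoints preserve the constant $1$. The same therefore holds for $R$, so $R$ is the interpolation operator of a coarsening.

Let $A_j=I-S_j$ and $C_j=TS_j-S_jT=A_jT-TA_j$. For $i\ge j$,
$$C_iC_j=A_iT^2S_j-A_iTS_jT-TA_iTS_j+TA_iS_jT.$$
By Lemma 7, the first term has norm at most $2\cdot2^{-(i-j)}$, and each of the others has norm at most $2^{-(i-j)}$. The $C_j$ are skew-adjoint, so the Cotlar–Stein lemma applies with $a(k)=\sqrt5\,2^{-|k|/2}$. It gives
$$\|TS-ST\|\le\frac{\sqrt5}n\sum_{k\in\mathbb Z}2^{-|k|/2}\le\frac{14}n.$$

Lemma 7 also gives
$$\|SA_n\|=\|A_nS\|\le\frac1n\sum_{j<n}2^{-(n-j)}\le\frac1n.$$
Finally,
$$TR-R\tilde T=(TS-ST)Q_n+SA_nTQ_n,$$
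whose norm is at most $15/n\le\epsilon$. ∎

### A.5 Proof of Theorem 13

The identity
$$e^{i\omega T}R-Re^{i\omega\tilde T}=i\int_0^\omega e^{isT}(TR-R\tilde T)e^{i(\omega-s)\tilde T}\,ds$$
shows that the left side has norm at most $|\omega|\epsilon$. The same bound holds with the two graphs interchanged and $R^*$ in place of $R$. Summing over the expansion of $g$ gives
$$\|g(T)R-Rg(\tilde T)\|\le D\epsilon,\qquad\|g(\tilde T)R^*-R^*g(T)\|\le D\epsilon.\tag{8}$$

For the second claim, consider pairs $\mathbf h=(h,\tilde h)\in L^2(\pi)\oplus L^2(\tilde\pi)$. For $\eta>0$, define
$$A=\begin{pmatrix}I&-R\\-R^*&I\end{pmatrix}\succeq0,\qquad H=(A+\eta I)^{1/2}.$$
Expanding the square gives
$$\|H\mathbf h\|^2=\operatorname{err}(h,\tilde h)^2+\eta\|\mathbf h\|^2.\tag{9}$$
The labels of $X$ and $\tilde X$ agree, so applying $\rho_t$ on both graphs increases neither term of (9).

Let $F=g_t(T)\oplus g_t(\tilde T)$. Then $\|F\|\le1$, and $\|AF-FA\|\le D\epsilon$ by (8). The operator $Y=HF-FH$ solves $HY+YH=AF-FA$. Since $H\succeq\sqrt\eta\,I$,
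$$Y=\int_0^\infty e^{-sH}(AF-FA)e^{-sH}\,ds,\qquad\|Y\|\le\frac{D\epsilon}{2\sqrt\eta}.$$
Using $\sqrt\eta\,\|\mathbf h\|\le\|H\mathbf h\|$, we obtain
$$\|HF\mathbf h\|\le\Big(1+\frac{D\epsilon}{2\eta}\Big)\|H\mathbf h\|.$$

At the input, $\|H\mathbf h^0\|^2=2\eta\|h^0\|^2$. After $L$ layers,
$$\operatorname{err}(h^L,\tilde h^L)^2\le2\eta\,e^{LD\epsilon/\eta}\|h^0\|^2.$$
Take $\eta=LD\epsilon$, or let $\eta\to0$ if this product vanishes, and use $2e<6$. ∎

### A.6 Proof of Theorem 15

**Lemma 18.** Let $B_1,\dots,B_k$ be independent uniform signs, and let $Y$ take at most $K$ values. If there are estimates $\hat B_i(Y)$ with $\sum_i\mathbb E(B_i-\hat B_i(Y))^2\le k/2$, then $\log K\ge k/4$.

*Proof.* Let $b_i=\mathbb E[B_i\mid Y]$. Conditional means minimize the squared error, so $\sum_i\mathbb E\,b_i^2\ge k/2$. Pinsker's inequality gives $I(B_i;Y)\ge\frac12\mathbb E\,b_i^2$, where $I$ is mutual information. By independence,
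$$\log K\ge I(B_1,\dots,B_k;Y)\ge\sum_iI(B_i;Y)\ge k/4.\qquad∎$$

**Part 1.** Let $Z=\{\pm1\}^{\mathbb Z/(2^r+1)\mathbb Z}$. For $i=0,1$, define $(\sigma_iz)(s)=z(2s+i)$. The modulus is odd, so $\sigma_i$ is a permutation of $Z$.

The node set is $Z\times\{\mathsf a,\mathsf b,\mathsf c_0,\mathsf c_1\}$, with uniform $\pi$. We call the second coordinate the type. The edges are
$$(z,\mathsf a)\sim(z,\mathsf b),\qquad(z,\mathsf b)\sim(z,\mathsf c_i),\qquad(z,\mathsf a)\sim(\sigma_iz,\mathsf c_i),\qquad i=0,1,$$
and $T$ is the adjacency matrix divided by 3. The label records the type and, on type $\mathsf a$, the sign $z(0)$.

Let $f_s$ equal $z(s)$ at $(z,\mathsf a)$ and vanish on the other types. Then $\|f_s\|^2=1/4$, and $f_0$ is a function of the label.

Let $\Pi_{\mathsf t}$ be multiplication by the indicator of type $\mathsf t$, and put $W_{\mathsf t\mathsf t'}=3\Pi_{\mathsf t}T\Pi_{\mathsf t'}$. Adjacent types are joined by a perfect matching, so these operators are contractions. By the definition of the edges,
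$$W_{\mathsf a\mathsf c_i}W_{\mathsf c_i\mathsf b}W_{\mathsf b\mathsf a}f_s=f_{2s+i}.$$
Reading the binary digits of $s$, we see that each $f_s$ with $0\le s<2^r$ is obtained from $f_0$ by $3r$ such operators.

We claim that, under either hypothesis, each of these $f_s$ has an estimate $\tilde f_s$ with
$$\operatorname{err}(f_s,\tilde f_s)^2\le1/8.\tag{10}$$

Each $W_{\mathsf t\mathsf t'}$ is a layer with Lipschitz constant 3. Thus $f_s$ is the output of a network in $\mathcal N(3r,3)$, and network error at most $1/3$ implies (10).

Suppose instead that the Laplacian error is $\epsilon\le1/(36r)$, and let $S=RR^*$. Then
$$TS-ST=(TR-R\tilde T)R^*+R(\tilde TR^*-R^*T)$$
has norm at most $2\epsilon$. The operator $S$ commutes with each $\Pi_{\mathsf t}$, so its commutator with each $W_{\mathsf t\mathsf t'}$ has norm at most $6\epsilon$. Since $Sf_0=f_0$, we get
$$\|f_s-Sf_s\|\le18r\epsilon\|f_0\|\le\tfrac12\|f_s\|.$$
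Therefore $\operatorname{err}(f_s,R^*f_s)^2=\langle f_s,(I-S)f_s\rangle\le1/8$, which is (10).

Now condition on the event that $X$ has type $\mathsf a$, which has probability $1/4$. The $2^r$ signs $z(s)$ are independent and uniform. By (10), each is estimated from $\tilde X$ with mean square error at most $1/2$. Lemma 18 gives $\log K\ge2^{r-2}$.

**Part 2.** Let $k=2^m$. The node set is the disjoint union of four layers:

- $V_0=\{o\}$;
- $V_1=\{1,\dots,m\}$;
- $V_2$, the set of subsets of $V_1$;
- $V_3$, the set of subsets of $V_2$.

Each layer has mass $1/4$, spread uniformly, and the label is the layer. Set $w(x,y)=\pi(x)\pi(y)U(x,y)$ for the following symmetric $U$. We take $U(o,i)=i/m$ for $i\in V_1$. Between $V_1$ and $V_2$, and between $V_2$ and $V_3$, $U$ is the indicator of membership. All other entries vanish.

Let $\mathbf e_i$ denote standard basis vectors. If points $p_i$ of a Euclidean space are $2\alpha$-separated, then
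$$p\mapsto\sum_i(\alpha-|p-p_i|)_+\,\mathbf e_i\tag{11}$$
is 1-Lipschitz, is bounded by $\alpha$, and sends $p_i$ to $\alpha\mathbf e_i$. Indeed, its summands are 1-Lipschitz and are nonzero on disjoint open balls.

We build a network in $\mathcal N(3,1)$ whose feature $h^t$ vanishes outside $V_t$. Start with $h^0=\mathbf 1_{V_0}$, so that $Th^0(i)=i/(4m)$ on $V_1$. Applying (11) gives $h^1(i)=\mathbf e_i/(8m)$. For $s\in V_2$,
$$Th^1(s)=\frac1{32m^2}\sum_{i\in s}\mathbf e_i.$$
Applying (11) again gives $h^2(s)=\alpha\mathbf e_s$, with $\alpha=1/(64m^2)$. Let $h^3=\mathbf 1_{V_3}Th^2$.

Conditionally on $X\in V_3$, the coordinate of $h^3(X)$ indexed by $s\in V_2$ is $\frac\alpha{8k}(1+B_s)$, where the $B_s$ are independent uniform signs. Network error $\gamma$ yields estimates of these signs from $\tilde X$, with total conditional mean square error at most
$$4\gamma^2(8k/\alpha)^2=2^{20}m^4k^2\gamma^2\le k/2.$$
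Lemma 18 gives $\log K\ge k/4$. ∎

### A.7 Proof of Theorem 17

Let $\sigma_1,\sigma_2$ be independent uniform permutations of the $v$ nodes, and set
$$Th=\frac14\sum_{i=1}^2\big(h\circ\sigma_i+h\circ\sigma_i^{-1}\big).$$
Let $K=\lfloor\frac12\sqrt{v/\log v}\rfloor$, and describe a partition by a coloring $c$ with $K$ colors. Write $p_a$ for the frequency of color $a$, and $\mathsf H$ for the entropy of $p$. For uniform $x$, let $\mu_i$ be the joint law of $(c(x),c(\sigma_ix))$, and let $I_i$ be its mutual information.

**Step 1: a small error forces large mutual information.** Suppose that all $p_a\le2^{-20}$ and that $\|TR-R\tilde T\|\le1/16$. Then $\mathsf H\ge20\log2$. Since $(I-P)R=0$, the indicator $\mathbf 1_a$ of color $a$ satisfies
$$\|(I-P)T\mathbf 1_a\|^2\le p_a/256.$$

Call a pair of colors $(b,a)$ heavy if $PT\mathbf 1_a\ge1/8$ on color $b$, and light otherwise. For each $b$, at most 8 pairs are heavy. If $(c(x),c(\sigma_ix))=(b,a)$ is light, then $T\mathbf 1_a(x)\ge1/4$, so $(I-P)T\mathbf 1_a(x)>1/8$. It follows that
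$$\sum_{b:\,(b,a)\text{ light}}\mu_i(b,a)\le p_a/4.$$

The kernel $\nu(a\mid b)=\frac1{16}\mathbf 1[(b,a)\text{ heavy}]+\frac12p_a$ has total mass at most 1. Conditional entropy is at most cross entropy, so
$$\mathsf H-I_i\le\sum_{b,a}\mu_i(b,a)\log\frac1{\nu(a\mid b)}\le\log16+\frac{\mathsf H}4.$$
Adding the inequalities for $i=1,2$ gives
$$I_1+I_2-\mathsf H\ge\frac{\mathsf H}2-8\log2\ge\log4.\tag{12}$$

**Step 2: no coloring satisfies (12).** We use the standard estimates for type classes [22, Section 11.1]. The number of colorings with frequencies $p$ lies between $(v+1)^{-K}e^{v\mathsf H}$ and $e^{v\mathsf H}$. Given one of them, $c$, at most $e^{v(\mathsf H-I_i)}$ colorings have joint law $\mu_i$ with $c$.

The coloring $c\circ\sigma_i$ is uniform among those with frequencies $p$. It therefore has joint law $\mu_i$ with $c$ with probability at most $(v+1)^Ke^{-vI_i}$. There are at most $(v+1)^{2K^2}$ pairs $(\mu_1,\mu_2)$. Hence the expected number of colorings satisfying (12) is at most
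$$(v+1)^{2K^2+2K}\,4^{-v},$$
which tends to zero. For large $v$, some choice of $\sigma_1,\sigma_2$ admits no such coloring, and Step 1 completes the proof. ∎
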